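# False coverage rate control for every notion of informativeness, at minimax cost, in iid regression with bounded outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods for selecting informative conformal prediction intervals control the false coverage rate (FCR) for one notion of informativeness, fixed in advance. We show that in iid regression one list of intervals can serve all notions. Consider outcomes in $[0,1]$, a level $\alpha\le 1/4$, $n$ calibration examples and $H$ candidate interval predictors. A randomized procedure, `InfoAny`, has FCR at most $\alpha$ after any selection made from the reported intervals and the calibration sample, without further use of the test covariates. This holds for every distribution and all sample sizes. Its expected interval score exceeds that of the best candidate by at most a constant times $\min\{1,\sqrt{\log(nH)/(\alpha n)}\}$. This rate is minimax when $n$ is large, $\alpha\ge n^{-1/2}$ and there are at least $n$ test examples. If also $H\ge n$, dropping every coverage requirement does not improve it. For boxes in $[0,1]^k$, the minimax rate in the same regime is $\min\{1,\sqrt{\log H/(\alpha n)}+(\log n/(\alpha n))^{1/(2k)}\}$.

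## 1 Introduction

Conformal prediction equips any fitted model with intervals that cover a new outcome with a prescribed probability (Vovk et al., 2005a). When many intervals are produced, users act only on those that say something useful, and the error rate among these can be well above the nominal level.

We work with iid pairs $(X_j,Y_j)$, $j\in[n+m]$, from an unknown distribution $P$. The first $n$ pairs form the calibration sample. For each of the $m$ test examples we observe $X_{n+i}$ and report an interval $\mathcal C_{n+i}$ for $Y_{n+i}$.

**Example 1.1 (Ways of being informative).** A user may keep:

1. the intervals that avoid a null range $[a,b]$;
2. the intervals whose length is below a given bound;
3. the ten shortest intervals, or those above a threshold chosen after seeing all the intervals.

For a selection $\mathcal S\subset[m]$, the false coverage proportion and rate (Benjamini and Yekutieli, 2005) are

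$$
\mathrm{FCP}(\mathcal S)=\frac{\sum_{i\in\mathcal S}\mathbf 1\{Y_{n+i}\notin\mathcal C_{n+i}\}}{1\vee|\mathcal S|},\qquad \mathrm{FCR}(\mathcal S)=\mathbb E[\mathrm{FCP}(\mathcal S)].
$$

Gazin et al. (2025) describe items 1 and 2 by a collection $\mathcal I$ of informative sets. Their procedures `InfoSP` and `InfoSCOP` report only members of $\mathcal I$ and control the FCR. The collection must be specified beforehand, and the intervals change with it. This is restrictive, because the person who calibrates a model often does not know who will read its output, or by what criterion.

We ask whether $\mathcal I$ needs to be known at all. Conformal intervals at level $\alpha/m$ withstand every selection, but they are trivial once $m>\alpha(n+1)$. The question is therefore how much accuracy must be given up. We measure accuracy by the interval score, relative to the best of $H$ candidate predictors, for bounded outcomes and $\alpha\le1/4$.

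Our first contribution is a procedure, `InfoAny`, that controls the FCR after every selection based on the reported intervals and the calibration sample (Theorem 3.1). This covers all of Example 1.1, and no interval is adjusted after selection.

Second, for real outcomes its excess score is $O(\sqrt{\log(nH)/(\alpha n)})$ (Theorem 3.2). The bound does not depend on $m$ and requires nothing of $P$ or of the candidates.

Third, we prove matching lower bounds for $m\ge n$, $\alpha\ge n^{-1/2}$ and $n$ large (Theorem 3.3 and Corollary 3.4). Merely choosing among the candidates already costs $\min\{1,\sqrt{\log H/(\alpha n)}\}$, so protecting all readers only turns $\log H$ into $\log(nH)$. For boxes in dimension $k\ge2$, the constraint instead forces the slower term $(\log n/(\alpha n))^{1/(2k)}$.

Here is the intuition, ignoring $\alpha$ and logarithms. Coverage can be checked only for an interval that many calibration examples share, so nearby intervals must be merged. Rounding both endpoints to a grid of mesh $r$ costs up to $r$ and requires a safety margin of order $(nr^2)^{-1/2}$ in each cell. Adding the two terms gives $n^{-1/4}$ at best. They can, however, be made to multiply. Widening an interval by $r$ changes its expected score by about $r$ times its excess coverage, and the excess coverage is below the safety margin as long as the check fails. The product $r(nr^2)^{-1/2}$ equals $n^{-1/2}$ at every scale. `InfoAny` lets each group of intervals stop at its own scale.

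### 1.1 Relation to previous work

The closest works are Gazin et al. (2025) and the later procedures of Solomon et al. (2026) and Li et al. (2026), all of which take $\mathcal I$ as an input. The guarantee is also related to the calibration of interval forecasts (Gupta et al., 2022; Allen et al., 2025). The construction borrows defensive forecasting (Vovk et al., 2005b) and ordering along a space-filling curve (Platzman and Bartholdi, 1989). These connections are discussed in § A.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$, $\alpha\in(0,1/4]$, the covariate space $\mathcal X$ is arbitrary and outcomes lie in $[0,1]^k$. The main case is $k=1$. We put $d=2k$ and $\beta=\alpha/d$. Inequalities and minima of vectors are coordinatewise, $\|\cdot\|$ is the supremum norm, and $\mathbf 1$ is the vector of ones. The positive constants $c_k,C_k,n_k$ depend only on $k$.

A *box* is a nonempty set $\mathcal C=\prod_{a\le k}[L_a,U_a]\subset[0,1]^k$. We encode boxes and outcomes in $[0,1]^d$ by

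$$
z(\mathcal C)=(U_1,\dots,U_k,1-L_1,\dots,1-L_k),\qquad \eta(y)=(y_1,\dots,y_k,1-y_1,\dots,1-y_k).
$$

Conversely, for $z\in[0,\infty)^d$ let $\mathcal C(z)=\{y\in[0,1]^k:\eta(y)\le z\}$.

### 2.2 Interval score

The interval score of a box is

$$
\mathrm{IS}(\mathcal C,y)=\frac1k\sum_{a\le k}(U_a-L_a)+\frac2\alpha\sum_{a\le k}\big[(L_a-y_a)_++(y_a-U_a)_+\big].
$$

For $k=1$ this is the standard proper score for central $1-\alpha$ intervals (Gneiting and Raftery, 2007). For general $k$ it averages the coordinatewise scores at level $\alpha/k$. In the above encoding,

$$
w(z,v):=\sum_{a\le d}\big[\beta z_a+(v_a-z_a)_+\big]\quad\text{satisfies}\quad w(z(\mathcal C),\eta(y))=\frac\alpha2\big(\mathrm{IS}(\mathcal C,y)+1\big).\tag{1}
$$

The score has a direct meaning for informative selection. For $k=1$ and a null value $y_0$, let

$$
\mathrm{Gain}_{y_0}(\mathcal C,y)=\mathbf 1\{y_0\notin\mathcal C\}-\frac2\alpha\mathbf 1\{y_0\text{ lies strictly between }y\text{ and }\mathcal C\}.
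$$

This rewards excluding $y_0$ and penalizes a directional error. Integrating each indicator gives a case of the mixture representation of Ehm et al. (2016):

$$
\int_0^1\mathrm{Gain}_{y_0}(\mathcal C,y)\,dy_0=1-\mathrm{IS}(\mathcal C,y).\tag{2}
$$

### 2.3 Aim: one report for all readers

A *procedure* $\mathcal R$ maps the calibration sample, the test covariates and independent randomness to boxes $(\mathcal C_{n+i})_{i\in[m]}$. A *reader* is a measurable map from the calibration sample, these boxes and further independent randomness to a subset $\mathcal S\subset[m]$.

**Definition 1.** A procedure is *selection-proof* if $\mathrm{FCR}(\mathcal S)\le\alpha$ for every $P$ and every reader $\mathcal S$.

We are given candidates $B_1,\dots,B_H$, which are measurable maps from $\mathcal X$ to boxes. They are fitted on independent training data and treated as fixed. We seek a selection-proof procedure with small excess score

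$$
\mathrm{Exc}(\mathcal R,P)=\frac1m\sum_{i\in[m]}\mathbb E\,\mathrm{IS}(\mathcal C_{n+i},Y_{n+i})-\min_{h\in[H]}\mathbb E\,\mathrm{IS}(B_h(X),Y).
$$

## 3 Main results

### 3.1 Prediction boxes for any informative selection (`InfoAny`)

The procedure first turns the candidates into random proposals. It then merges neighbouring proposals until their common box passes a coverage check. Let

$$
\lambda=(2d+8)\log n,\qquad \varepsilon=\lambda/n,\qquad \rho=(\varepsilon/\alpha)^{1/d}.
$$

If $\rho\ge1/8$, the procedure always reports $[0,1]^k$. Assume now that $\rho<1/8$, so that $1/n\le\varepsilon\le\alpha\rho$.

**Grid.** Let $\mathcal Z=\{1/n,2/n,\dots,1\}^d$, and let $\lceil u\rceil_{\mathcal Z}$ be the smallest point of $\mathcal Z$ that is at least $u$. Add the candidate $B_0\equiv[0,1]^k$, and put $V_j=\lceil\eta(Y_j)\rceil_{\mathcal Z}$ and $b_h(x)=\lceil z(B_h(x))\rceil_{\mathcal Z}$. If the coordinates of $z$ are positive multiples of $1/n$, then $Y_j\in\mathcal C(z)$ if and only if $V_j\le z$.

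The Hilbert curve provides an injection $s:\mathcal Z\to[0,1]$ such that (Lemma C.1)

$$
\|z-z'\|^d\le4^d\,|s(z)-s(z')|.\tag{3}
$$

**Bins.** A *site* is a pair $(z,t)\in\mathcal Z\times[n]$, where $t$ serves to break ties. Sites are ordered lexicographically by $(s(z),t)$. For a nonempty set $G$ of consecutive sites, let $z^G$ be the grid point of its first site.

A *bin* is a pair $e=(G,r)$, where the radius $r$ is a multiple of $1/n$ in $[4\rho,1]$ and $\|z-z^G\|\le r$ for all $(z,t)\in G$. Its prediction set is $\mathcal C_e=\mathcal C(z^G+r\mathbf 1)$, and its rate is $\theta_e=\rho/r\le1/4$.

**Test functions.** For $(z,t,x,v)\in\mathcal Z\times[n]\times\mathcal X\times\mathcal Z$, let $I_e=\mathbf 1\{(z,t)\in G\}$ and

$$
\psi_e=\frac{I_e}{d}\sum_{a\le d}\frac{r+z_a-z^G_a}{2r}\big(\mathbf 1\{v_a>z_a\}-\beta\big),\qquad \varphi_h=\frac{w(z,v)-w(b_h(x),v)}{d}.
$$

Both take values in $[-1,1]$. The first detects undercoverage of the proposals in a bin, and the second detects a score worse than that of a candidate.

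Each test function $g$ has a rate $\theta_g$ and an initial wealth $W_0(g)$. For $\psi_e$, these are $\theta_e$ and $1$. For $\varphi_h$, $0\le h\le H$, they are

$$
\theta_0=\min\{1/4,\sqrt{\varepsilon_0/\alpha}\}\quad\text{and}\quad\frac1{H+1},\qquad\text{where }\varepsilon_0=\frac{\lambda+\log(H+1)}{n}.
$$

**Definition 2.** `InfoAny` consists of the following steps.

1. *Proposals.* For $t=1,\dots,n$, choose for each $x$ a distribution $\pi_t(\cdot\mid x)$ on $\mathcal Z$ such that
$$
\sum_{z}\pi_t(z\mid x)\sum_g\theta_gW_{t-1}(g)\,g(z,t,x,v)\le0\quad\text{for all }v\in\mathcal Z.\tag{4}
$$
This is possible by Lemma C.3. Draw $Z_t\sim\pi_t(\cdot\mid X_t)$ with fresh randomness, and set $W_t(g)=W_{t-1}(g)\{1+\theta_g\,g(Z_t,t,X_t,V_t)\}$.

2. *Merging.* For a bin $e=(G,r)$, let $n_e$ count the $t\in[n]$ with $(Z_t,t)\in G$, and let $n_e^{\rm err}$ count those among them with $Y_t\notin\mathcal C_e$. Call $e$ *certified* if
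$$
n_e^{\rm err}\le\alpha(1-8\theta_e)\,n_e-8\lambda/\theta_e.\tag{5}
$$
Open a bin consisting of the first unused site, with the smallest allowed radius. While it is not certified, make the first available move among the following:
   - add the next site, if it exists and its grid point is within $r$ of $z^G$;
   - increase $r$ by $1/n$, if $r<1$.

   Close the bin when it is certified or no move is available. Repeat until all sites are used.

3. *Reporting.* Independently for each $i\in[m]$, draw $T_i$ uniformly in $[n]$ and $Z_{n+i}\sim\pi_{T_i}(\cdot\mid X_{n+i})$. Report $\mathcal C_{n+i}=\mathcal C_e$, where $e$ is the closed bin containing $(Z_{n+i},T_i)$.

A bin that is closed without being certified is the last one and has $r=1$, so its set is $[0,1]^k$. A certified bin covers some calibration outcome. All reported sets are therefore boxes. Let $\mathcal F_t$ be the $\sigma$-field generated by $(X_j,Y_j,Z_j)_{j\le t}$.

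**Theorem 3.1.** *Consider the iid model with outcomes in $[0,1]^k$, any candidates and any $m\ge1$.*

*(i) `InfoAny` is selection-proof.*

*(ii) On an $\mathcal F_n$-measurable event of probability at least $1-1/n$,*
$$
\mathbb P(Y_{n+i}\in\mathcal C_{n+i}\mid\mathcal F_n,\mathcal C_{n+i})\ge1-\alpha\quad\text{for all }i\in[m].
$$

*(iii) If $m\ge n$, then with probability at least $1-1/n$,*
$$
\mathrm{FCP}(\{i:\mathcal C_{n+i}\in\mathcal I\})\le\alpha\quad\text{simultaneously for all collections }\mathcal I\text{ of boxes.}
$$

In (iii), the collection may even be chosen with knowledge of the test outcomes.

**Theorem 3.2.** *In the same setting, for every $P$,*

$$
\mathrm{Exc}(\texttt{InfoAny},P)\le C_k\,\delta_n,\qquad \delta_n=\min\Big\{1,\ \sqrt{\frac{\log H}{\alpha n}}+\Big(\frac{\log n}{\alpha n}\Big)^{1/(2k)}\Big\}.
$$

The proofs are in § B.2 and § B.3.

**Remark 3.1.** Theorem 3.1 does not use (4), so it also holds with the simple proposals $Z_j=b_1(X_j)$. If $H=1$ and each tail probability of $B_1$ given $B_1(X)$ is at most $\beta$, Theorem 3.2 holds for these proposals too (see the end of § B.3). Condition (4) is what removes all assumptions on the candidates.

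**Remark 3.2.** For unbounded outcomes, apply an increasing bijection from $\mathbb R$ to $(0,1)$ to each coordinate and map the boxes back. Theorem 3.1 is unchanged, and Theorem 3.2 concerns the score on the transformed scale.

### 3.2 Minimax optimality

The following bounds allow procedures that are randomized and use all test covariates jointly.

**Theorem 3.3.** *(i) There are a space $\mathcal X$ and a single candidate such that, whenever $\alpha n\ge n_k$ and $m\ge n$, every selection-proof procedure satisfies*
$$
\sup_P\mathrm{Exc}(\mathcal R,P)\ge c_k\Big(\frac{\log(\alpha n)}{\alpha n}\Big)^{1/(2k)}.
$$

*(ii) If $H\ge2$ and $\alpha n\ge1$, there are a space $\mathcal X$ and $H$ candidates such that, for any $m$, every procedure, selection-proof or not, satisfies*
$$
\sup_P\mathrm{Exc}(\mathcal R,P)\ge c_k\min\Big\{1,\sqrt{\frac{\log H}{\alpha n}}\Big\}.
$$

The proof is in § B.4. Candidates may be repeated, and $\log(\alpha n)\ge(\log n)/2$ when $\alpha\ge n^{-1/2}$. The upper and lower bounds therefore match.

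**Corollary 3.4.** *If $n^{-1/2}\le\alpha\le1/4$ and $m\ge n\ge n_k^2$, then for all $H\ge1$, up to factors depending only on $k$,*

$$
\sup_{\mathcal X,\,B_1,\dots,B_H}\ \ \inf_{\mathcal R\text{ selection-proof}}\ \ \sup_P\ \mathrm{Exc}(\mathcal R,P)\asymp\delta_n.
$$

*For $k=1$ and $H\ge n$, the order is the same when the infimum is over all procedures.*

## 4 Application to regression

We now take $k=1$ and return to informative selection. Following Gazin et al. (2025), call $\mathcal I$ *monotone* if it contains every subinterval of each of its members.

**Corollary 4.1.** *In the iid model with outcomes in $[0,1]$, the following hold for `InfoAny`.*

*(i) For any $\mathcal I$, fixed or chosen by a reader, $\mathcal S=\{i:\mathcal C_{n+i}\in\mathcal I\}$ has FCR at most $\alpha$. If all members of $\mathcal I$ avoid a null set $\mathcal Y_0$, the expected proportion of selected outcomes in $\mathcal Y_0$ is also at most $\alpha$.*

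*(ii) For each $i$ and each $h$,*
$$
\int_0^1\mathbb E\,\mathrm{Gain}_{y_0}(\mathcal C_{n+i},Y_{n+i})\,dy_0\ge\int_0^1\mathbb E\,\mathrm{Gain}_{y_0}(B_h(X),Y)\,dy_0-C_1\delta_n.
$$

*(iii) Let $q_-(x)$ and $q_+(x)$ be the conditional quantiles of orders $\alpha/2$ and $1-\alpha/2$. Assume that $Y$ given $X=x$ has a density that is at least $f_0>0$ within distance $u$ of both, for almost every $x$. Put*
$$
\mathrm{App}=\min_{h\in[H]}\mathbb E\,\mathrm{IS}(B_h(X),Y)-\mathbb E\,\mathrm{IS}([q_-(X),q_+(X)],Y).
$$
*For each $i$, with probability at least $1-\alpha(\mathrm{App}+C_1\delta_n)/(f_0u^2)$, both endpoints of $\mathcal C_{n+i}$ are within $u$ of the corresponding quantiles. On this event, $\mathcal C_{n+i}$ belongs to every monotone collection containing $[q_-(X_{n+i})-u,\ q_+(X_{n+i})+u]$.*

*Proof.* Item (i) follows from Theorem 3.1, since a selected outcome in $\mathcal Y_0$ is not covered (as in Gazin et al., 2025). Item (ii) follows from (2) and Theorem 3.2.

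For (iii), let $F_x$ be the conditional distribution function. Given $X=x$, the expected score of $[L,U]$ exceeds that of $[q_-,q_+]$ by

$$
\frac2\alpha\int_{q_-}^{L}(F_x-\alpha/2)+\frac2\alpha\int_{q_+}^{U}(F_x-1+\alpha/2).
$$

Each term is nonnegative, and is at least $f_0u^2/\alpha$ if its endpoint is more than $u$ from the quantile. Markov's inequality and Theorem 3.2 conclude. ∎

Thus, under the density condition and with consistent candidates, the reported intervals approach the unadjusted oracle intervals as $\delta_n\to0$, however few of them a reader keeps. By comparison, `InfoSP` builds its intervals at the reduced level $\alpha|\mathcal S|/m$.

## 5 Conclusion and discussion

In iid regression with a bounded real outcome, FCR control does not require the notion of informativeness to be known. One report can be valid for every reader, and its worst-case excess score is nearly that of choosing a predictor with no coverage constraint.

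The result has several limits. Readers may use the test covariates only through the reported boxes, and the guarantee is not coverage conditional on $X$, which is unattainable in general (Vovk, 2012; Lei and Wasserman, 2014). A procedure designed for one known $\mathcal I$ may select more examples for that $\mathcal I$. The constants in (5) are conservative, and solving (4) requires an $n^d\times n^d$ matrix game, so the construction establishes the optimal rate but is not yet a practical algorithm.

The reader used in Theorem 3.3(i) picks a non-monotone collection. The exact rate for monotone collections and few candidates remains open, as does an analogue for the class-conditional model of Gazin et al. (2025).

## Appendix A: Connections to existing works

Solomon et al. (2026) derive and calibrate the oracle policy for a given collection $\mathcal I$. Li et al. (2026) assign each example a candidate informative set and select among these. Bao et al. (2024) and Jin and Ren (2025) calibrate intervals for a given selection rule. Xu et al. (2024) allow arbitrary selection of parameters, but then rebuild the intervals at level $\alpha|\mathcal S|/m$. In all these works the intervals depend on the selection criterion.

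Allen et al. (2025) study auto-calibration, which asks that the endpoints be conditional quantiles given the interval, and develop tools to assess a relaxation of it. Multivalid methods (Gupta et al., 2022; Jung et al., 2023) give approximate coverage given a discretized forecast, with an error that is larger for rarely issued forecasts. A reader may select exactly those, which is why (5) is imposed on every nontrivial output. Other works condition on a calibrated scalar (van der Laan and Alaa, 2025), on a range of point predictions (Yang et al., 2026) or on the action taken (Zhu et al., 2026). Checking a guarantee separately in each bin is classical (Vovk, 2012; Gupta et al., 2020). To our knowledge, the optimal cost of finite-sample coverage given the whole reported interval was not known.

Step 1 combines known ideas. It is a defensive forecasting rule (Vovk et al., 2005b), with the minimax step used by Gupta et al. (2022) and Noarov et al. (2023), followed by online-to-batch conversion (Cesa-Bianchi et al., 2004). Calibrating without losing accuracy is studied by Foster and Hart (2022) and Hu et al. (2026). Hu and Wu (2024) show, for binary outcomes, that the decision loss due to miscalibration can be much smaller than the calibration error. The new ingredients here are the merging rule, its cost analysis through (10) and (11), and the lower bound of Theorem 3.3(i).

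## Appendix B: Proofs

If $\rho\ge1/8$, the procedure makes no error and has score $1$, so Theorems 3.1 and 3.2 are immediate. We assume $\rho<1/8$ in § B.1–B.3.

### B.1 Two events of high probability

For a function $g$ of $(z,t,x,v)$, write

$$
\widehat Pg=\frac1n\sum_{t\le n}g(Z_t,t,X_t,V_t),\qquad \overline Pg=\frac1n\sum_{t\le n}\mathbb E\big[g(Z_t,t,X_t,V_t)\mid\mathcal F_{t-1}\big].
$$

The kernel $\pi_t$ is $\mathcal F_{t-1}$-measurable and the data are iid. Hence, given $\mathcal F_n$, the test quadruples $(Z_{n+i},T_i,X_{n+i},V_{n+i})$ are iid with law $\overline P$.

There are at most $N=n^{2d+3}$ bins, and $N\exp(-\lambda)=n^{-5}$. For a bin $e=(G,r)$, define

$$
f_e=I_e\big(\mathbf 1\{v\not\le z^G+r\mathbf 1\}-\alpha\big),\qquad \Delta_e=\alpha\theta_e\overline PI_e+\frac{\varepsilon}{\theta_e},\qquad \widehat\Delta_e=\alpha\theta_e\widehat PI_e+\frac{\varepsilon}{\theta_e},
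$$

and $\Gamma_e=\widehat Pf_e+8\widehat\Delta_e$. Then $\Delta_e\ge1/n$, and (5) says that $\Gamma_e\le0$. Both $f_e$ and $\psi_e$ lie between $-\alpha I_e$ and $1$, so

$$
g^2\le|g|\le g+2\alpha I_e\qquad\text{for }g\in\{f_e,\psi_e\}.\tag{6}
$$

**Lemma B.1.** *There is an event $E_1\in\mathcal F_n$ with $\mathbb P(E_1^c)\le4n^{-5}$ on which, for every bin $e$,*

$$
\Gamma_e\le0\ \Rightarrow\ \overline Pf_e\le-2\Delta_e,\qquad\qquad \Gamma_e\ge-1/n\ \Rightarrow\ \overline Pf_e\ge-15\Delta_e.\tag{7}
$$

*Proof.* For every bin, apply Lemma C.2 with $u=\lambda$ to $\pm I_e$ at rate $1/2$ and to $\pm f_e$ at rate $\theta_e$. Let $E_1$ be the event that all these inequalities hold. We drop the index $e$.

The first pair gives $|\widehat PI-\overline PI|\le\overline PI/2+2\varepsilon$. Since $2\alpha\theta\le1/(2\theta)$, this implies $\Delta/2\le\widehat\Delta\le3\Delta/2$. The second pair and (6) give $|\widehat Pf-\overline Pf|\le\theta\overline Pf+2\Delta$.

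If $\Gamma\le0$, then $(1-\theta)\overline Pf\le-8\widehat\Delta+2\Delta\le-2\Delta$. If $\Gamma\ge-1/n$, then $(1+\theta)\overline Pf\ge-1/n-8\widehat\Delta-2\Delta\ge-15\Delta$. Both implications follow. ∎

**Lemma B.2.** *There is an event $E_2\in\mathcal F_n$ with $\mathbb P(E_2^c)\le4n^{-5}$ on which*

$$
\overline P\psi_e\le8\Delta_e\quad\text{for every bin }e,\tag{8}
$$

*and, provided $\varepsilon_0\le\alpha/16$,*

$$
\overline Pw(z,v)\le\min_{0\le h\le H}\overline Pw(b_h(x),v)+8d\sqrt{\alpha\varepsilon_0}.\tag{9}
$$

*Proof.* Given $\mathcal F_{t-1}$ and $(X_t,Y_t)$, the proposal $Z_t$ has law $\pi_t(\cdot\mid X_t)$. By (4), $\sum_gW_t(g)$ is therefore a positive supermartingale. Its initial value is at most $N+1$.

Write $g_j=g(Z_j,j,X_j,V_j)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$, the process

$$
M_t(g)=\frac{W_0(g)^2}{W_t(g)}\exp\Big(\sum_{j\le t}\mathbb E\big[\theta_gg_j-2\theta_g^2g_j^2\mid\mathcal F_{j-1}\big]\Big)
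$$

is also a positive supermartingale, and it starts at $W_0(g)$.

Let $E_2$ be the event that $\sum_gW_n(g)$ and $\sum_gM_n(g)$ are both at most $\exp(\lambda)$. By Markov's inequality, $\mathbb P(E_2^c)\le2(N+1)\exp(-\lambda)\le4n^{-5}$. On $E_2$ we have $W_n(g)M_n(g)\le\exp(2\lambda)$ for every $g$, that is,

$$
\overline Pg\le2\theta_g\overline Pg^2+\frac{2(\lambda-\log W_0(g))}{n\theta_g}.
$$

For $g=\psi_e$, (6) gives $(1-2\theta_e)\overline P\psi_e\le4\Delta_e$, which implies (8).

Next let $h$ attain the minimum in (9). Since $w(b_0(x),v)=\alpha$, we have $\overline Pw(b_h(x),v)\le\alpha$. Also $\varphi_h^2\le|\varphi_h|\le\varphi_h+2w(b_h(x),v)/d$, so $\overline P\varphi_h^2\le\overline P\varphi_h+\alpha$. Thus

$$
(1-2\theta_0)\overline P\varphi_h\le2\alpha\theta_0+2\varepsilon_0/\theta_0=4\sqrt{\alpha\varepsilon_0},
$$

which implies (9). ∎

### B.2 Proof of Theorem 3.1

On $E_1$, a certified bin satisfies $\overline Pf_e\le-2\Delta_e\le-1/n$. Given $\mathcal F_n$, a test example that falls in this bin is therefore missed with probability at most $\alpha-1/n$. The same bound holds for an uncertified closed bin, which never misses, because $\alpha\ge1/n$.

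Conditioning on the reported box averages over the closed bins that share it. Hence, on $E_1$,

$$
\mathbb P(Y_{n+i}\notin\mathcal C_{n+i}\mid\mathcal F_n,\mathcal C_{n+i})\le\alpha-1/n.
$$

As $4n^{-5}\le1/n$, this proves (ii).

Given $\mathcal F_n$, the pairs $(\mathcal C_{n+i},Y_{n+i})$ are independent. The last bound thus remains true when we also condition on the other boxes and on the reader's randomness. This conditioning fixes $\mathcal S$, so

$$
\mathrm{FCR}(\mathcal S)\le\alpha-1/n+\mathbb P(E_1^c)\le\alpha,
$$

which is (i).

For (iii), apply Lemma C.2 to the test sample, conditionally on $\mathcal F_n$. By (6) and $m\ge n$, with probability at least $1-n^{-5}$, the test average of $f_e$ is at most $(1+\theta_e)\overline Pf_e+2\Delta_e$ for every bin $e$. On $E_1$, this quantity is nonpositive for certified bins. Then at most a fraction $\alpha$ of the test examples in each closed bin is missed. Every set $\{i:\mathcal C_{n+i}\in\mathcal I\}$ is a union of such groups, and the total failure probability is at most $5n^{-5}\le1/n$. ∎

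### B.3 Proof of Theorem 3.2

We have $0\le\mathrm{IS}(\mathcal C,y)\le1+(2k/\alpha)\mathbf 1\{y\notin\mathcal C\}$. Theorem 3.1(i) with $\mathcal S=[m]$ thus gives $\mathrm{Exc}\le1+2k$. Moreover,

$$
\sqrt{\varepsilon_0/\alpha}\le\sqrt2\,\rho+\sqrt{\log H/(\alpha n)}.
$$

It therefore suffices to prove $\mathrm{Exc}\le C_k(\rho+\sqrt{\varepsilon_0/\alpha})$ when $\varepsilon_0\le\alpha/16$. Let $(G_j,r_j)$, $j\in[J]$, be the closed bins in order.

**Step 1: the radii are summable.** By (5), a certified bin has $r>8\rho$. The initial radius is at most $4\rho+1/n\le5\rho<1$. So the radius of every closed bin was increased at least once.

Fix $j<J$. At the last increase, the next site was at distance more than $r_j-1/n$ from $z^{G_j}$, hence at distance at least $r_j$. That site belongs to $G_j$ or is the first site of $G_{j+1}$. By (3),

$$
r_j^d\le4^d\big(s(z^{G_{j+1}})-s(z^{G_j})\big).
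$$

Summing over $j<J$, and using $r_J\le1$, $r_j\ge\rho$ and $d\ge2$, we get

$$
\sum_{j\le J}r_j^2\le\rho^{2-d}\sum_{j\le J}r_j^d\le(4^d+1)\rho^{2-d}.\tag{10}
$$

**Step 2: no bin is widened too far.** Put $r_j'=r_j-1/n$ if the last move of the $j$th bin increased its radius, and $r_j'=r_j$ otherwise. Then $e_j=(G_j,r'_j)$ is a bin.

In the first case, $e_j$ was visited and not certified. In the second, $e_j$ is an uncertified bin with one site added. A site contains at most one of the points $(Z_t,t)$, so adding it lowers $\Gamma$ by at most $\alpha/n$. In both cases $\Gamma_{e_j}\ge-1/n$.

**Step 3: the cost of merging.** Let $e=(G,r)$ be any bin, $(z,t)\in G$ and $z'=z^G+r\mathbf 1$. Put $\gamma_a=r+z_a-z^G_a\in[0,2r]$, so that $z'_a-z_a=2r-\gamma_a\ge0$. For every $v$,

$$
\begin{aligned}
w(z',v)-w(z,v)&\le\sum_a(2r-\gamma_a)\big(\beta-\mathbf 1\{v_a>z'_a\}\big)\\
&\le2r\big(\alpha-\mathbf 1\{v\not\le z'\}\big)+\sum_a\gamma_a\big(\mathbf 1\{v_a>z_a\}-\beta\big)\\
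&=2r\,(-f_e+d\,\psi_e).
\end{aligned}\tag{11}
$$

The first line is convexity. The second uses $\sum_a\mathbf 1\{v_a>z_a'\}\ge\mathbf 1\{v\not\le z'\}$ and $z'\ge z$.

**Step 4: summation.** For a site in $G_j$, the reported box has coordinates $z^{\rm out}=(z^{G_j}+r_j\mathbf 1)\wedge\mathbf 1$. Truncation at $\mathbf 1$ does not increase $w$, and passing from $r'_j$ to $r_j$ increases it by at most $\alpha/n$.

Apply (11) to each $e_j$. On $E_1\cap E_2$, Step 2, (7) and (8) give

$$
\overline P\big[w(z^{\rm out},v)-w(z,v)\big]\le\frac\alpha n+(30+16d)\sum_jr'_j\Delta_{e_j}.
$$

The $G_j$ partition the sites, and $\varepsilon=\alpha\rho^d$. By (10),

$$
\sum_jr'_j\Delta_{e_j}=\alpha\rho\sum_j\overline PI_{e_j}+\frac\varepsilon\rho\sum_j(r_j')^2\le(4^d+2)\,\alpha\rho.
$$

It remains to undo the rounding. With $v=\lceil\eta(y)\rceil_{\mathcal Z}$,

$$
w(z^{\rm out},\eta(y))\le w(z^{\rm out},v),\qquad w(b_h(x),v)\le w(z(B_h(x)),\eta(y))+(\alpha+d)/n.
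$$

Combine these bounds with (9), (1) and $1/n\le\alpha\rho$. On $E_1\cap E_2$, the excess score given $\mathcal F_n$ is at most $C_k\rho+16d\sqrt{\varepsilon_0/\alpha}$. The complementary event has probability at most $8n^{-5}\le1/n$, so it contributes at most $(1+2k/\alpha)/n\le(1+2k)\rho$. ∎

In the setting of Remark 3.1, the weights in $\psi_e$ at each round are nonnegative functions of $B_1(X)$, so $\overline P\psi_e\le0$. Also $w(z,v)=w(b_1(x),v)$. These two facts replace Lemma B.2.

### B.4 Proof of Theorem 3.3

**Part (i).** We hide a few small regions of undercoverage. A procedure that stays close to the candidate lets a reader isolate one of them.

*Construction.* Let $\mathcal X=[3/5,4/5)^d$ and $B_1(x)=\mathcal C(x)$. Put

$$
\kappa=\frac1{100d},\qquad q=\Big\lceil\Big(\frac{16\,\alpha n}{\kappa\log(\alpha n)}\Big)^{1/d}\Big\rceil,\qquad K=q^d,\qquad\tau=K^{-2/3}.
$$

Partition $\mathcal X$ into $K$ cubic cells of side $\ell=1/(5q)$. All limits below are as $\alpha n\to\infty$, uniformly in $\alpha$ and $m\ge n$. In particular, $\tau=o(\ell)$ and $K/m\to0$.

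For a set $A$ of cells, define $P_A$ as follows. The covariate $X$ is uniform on $\mathcal X$. If its cell is not in $A$, then $Y$ is a uniformly chosen vertex of $\mathcal C(X)$. If its cell is in $A$, then $Y=\mathbf 1$ with probability $2\alpha$, and $Y$ is a uniformly chosen vertex otherwise. No box $\mathcal C(z)$ with $z\in\mathcal X$ contains $\mathbf 1$.

Let each cell belong to $A$ independently with probability $\tau$. Expectations below include this draw. Fix a selection-proof procedure, and put $z_i=z(\mathcal C_{n+i})$ and

$$
D=\frac1m\sum_{i\in[m]}\mathbb E\|z_i-X_{n+i}\|.
$$

*Moving away from the candidate is costly.* Suppose that $X=x$ lies in a cell outside $A$. Then $\eta_a(Y)\le x_a$, with equality with probability $1/2$. Raising coordinate $a$ above $x_a$ increases the expectation of $w$ at rate $\beta$. Lowering it increases this expectation at rate at least $1/2-\beta\ge\beta$. Hence

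$$
\mathbb E[w(z,\eta(Y))-w(x,\eta(Y))\mid X=x,A]\ge\beta\|z-x\|.
$$

In a cell of $A$, the left side is at least $-(1+2d)\alpha\ge\beta\|z-x\|-(2+2d)\alpha$. By (1),

$$
\sup_P\mathrm{Exc}(\mathcal R,P)\ge2D/d-(4+4d)\tau.
$$

Since $\ell$ has the order stated in the theorem, it suffices to show that $D>\kappa^2\ell$ for large $\alpha n$. Suppose instead that $D\le\kappa^2\ell$.

*The reported box usually identifies the cell.* Call $i$ a *stray* if $z_i$ is not in the cell of $X_{n+i}$. For a stray, either $\|z_i-X_{n+i}\|\ge\kappa\ell$ or $X_{n+i}$ is within $\kappa\ell$ of the boundary of its cell. The expected fraction of strays is thus at most $(1+2d)\kappa$.

For a cell $Q$, let $m_Q$ count the test covariates in $Q$, and let $\xi_Q$ count the strays with $z_i$ or $X_{n+i}$ in $Q$. Let $u_Q$ be the fraction of the indices with $z_i\in Q$ for which $X_{n+i}\in Q$, with $u_Q=0$ if there are no such indices.

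If $m_Q>0$, then $u_Q\ge1-\xi_Q/m_Q$. Chebyshev's inequality gives $\mathbb P(m_Q<m/(2K))\le4K/m$. Each stray is counted in at most two cells, so

$$
\mathbb E\Big[\frac1K\sum_Qu_Q\Big]\ge1-\frac{4K}m-4(1+2d)\kappa.\tag{12}
$$

*Some cells of $A$ go unnoticed.* Let $n_Q$ count the calibration covariates in $Q$, and put $\nu=n/(\kappa K)$. Call $Q$ *eligible* if $n_Q\le\nu$ and none of its calibration outcomes equals $\mathbf 1$. The expected fraction of ineligible cells is at most $\kappa+\tau$.

Let $\mathcal D$ consist of the calibration sample, the test covariates and the reported boxes. The likelihood of $A$ depends only on the calibration sample and factorizes over cells. Given $\mathcal D$, the events $\{Q\in A\}$ are therefore independent. For an eligible cell, the conditional probability is

$$
\tau_Q=\frac{\tau(1-2\alpha)^{n_Q}}{1-\tau+\tau(1-2\alpha)^{n_Q}}\ge\tau\exp(-4\alpha\nu)\ge\tau(\alpha n)^{-1/4}=:\tau_0.
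$$

Note that $K\tau_0=K^{1/3}(\alpha n)^{-1/4}\to\infty$.

*The reader.* For each fixed $A$, consider the following reader. It marks each eligible $Q\in A$ independently with probability $\tau_0/\tau_Q$. It then picks a marked cell $Q$ uniformly and selects $\{i:z_i\in Q\}$. If no cell is marked, it selects nothing. By Definition 1, its FCR under $P_A$ is at most $\alpha$.

Now average over $A$. Given $\mathcal D$, the eligible cells are marked independently with probability $\tau_0$. If there are $K'\ge1$ of them, each is picked with probability

$$
\frac{1-(1-\tau_0)^{K'}}{K'}\ge\frac{1-(1-\tau_0)^K}{K}.
$$

The picked cell $Q$ belongs to $A$. Given $\mathcal D$, $A$ and the pick, the expected FCP is thus at least $2\alpha u_Q$. With (12), we obtain

$$
\alpha\ge2\alpha\big(1-\exp(-K\tau_0)\big)\Big(1-\frac{4K}m-4(1+2d)\kappa-\kappa-\tau\Big).
$$

Since $(5+8d)\kappa<1/8$, the right side exceeds $\alpha$ for large $\alpha n$. This contradiction proves (i).

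**Part (ii).** We use Assouad's standard hypercube argument. Let

$$
J=\min\{\lfloor\log_2H\rfloor,\lfloor\alpha n\rfloor\},\qquad \zeta=\tfrac13\sqrt{J/(\alpha n)}\le\tfrac13,\qquad \mathcal X=[J].
$$

The candidates are the $2^J$ maps from $\mathcal X$ to the two boxes $\{0\}^k$ and $[0,1]^k$, repeated if necessary. For $\sigma\in\{-1,1\}^J$, let $X$ be uniform, and let $Y=\mathbf 1$ with probability $\beta(1+\sigma_X\zeta)$ and $Y=0$ otherwise.

Given $X=j$, the expectation of $w$ is affine in each $U_a$ with slope $-\beta\zeta\sigma_j$, and it is increasing in each $L_a$. One candidate is therefore optimal at every $j$. By (1), the conditional excess score of any box is at least

$$
(\zeta/k)\,\big|U_1-\mathbf 1\{\sigma_j=1\}\big|.
$$

Flipping $\sigma_j$ from $1$ to $-1$ changes the law of the calibration sample by a Kullback–Leibler divergence of at most

$$
\frac nJ\cdot\frac{(2\beta\zeta)^2}{\beta(1-\zeta)(1-\beta)}\le\frac{7n\beta\zeta^2}{J}\le\frac7{18}.
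$$

By Pinsker's inequality, the total variation distance is below $1/2$.

Condition on the test covariates, whose law does not depend on $\sigma$, and take $j=X_{n+i}$. The two expectations of $|U_1-\mathbf 1\{\sigma_j=1\}|$ for the $i$th box, under $\sigma_j=1$ and $\sigma_j=-1$, add up to at least $1/2$. Averaging over $\sigma$ and $i$ gives $\sup_P\mathrm{Exc}(\mathcal R,P)\ge\zeta/(4k)$, which proves (ii). ∎

## Appendix C: Auxiliary results

**Lemma C.1.** *There is an injection $s:\mathcal Z\to[0,1]$ satisfying (3).*

*Proof.* The Hilbert curve is a continuous map from $[0,1]$ onto $[0,1]^d$ that sends each interval $[(i-1)2^{-dj},i2^{-dj}]$ onto a closed dyadic cube of side $2^{-j}$ (see He and Owen, 2016). Let $s(z)$ be any preimage of $z$.

For $z\ne z'$, choose $j\ge0$ with $2^{-d(j+1)}<|s(z)-s(z')|\le2^{-dj}$. The two preimages lie in equal or adjacent intervals of order $j$, and the images of these intervals intersect. Hence $\|z-z'\|\le2^{1-j}\le4|s(z)-s(z')|^{1/d}$. ∎

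**Lemma C.2.** *Let $(\xi_t)_{t\le n}$ be adapted to a filtration and take values in $[-1,1]$. Write $\mathbb E_{t-1}$ for expectation given the past. For fixed $\theta\in(0,1]$ and $u>0$, with probability at least $1-\exp(-u)$,*

$$
\sum_t(\xi_t-\mathbb E_{t-1}\xi_t)\le\theta\sum_t\mathbb E_{t-1}\xi_t^2+u/\theta.
$$

*Proof.* Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_{j\le t}(\theta\xi_j-\theta\mathbb E_{j-1}\xi_j-\theta^2\mathbb E_{j-1}\xi_j^2)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma C.3.** *Condition (4) has a solution, which can be chosen as a measurable function of $x$ and $(X_j,Y_j,Z_j)_{j<t}$.*

*Proof.* Fix $t$ and $x$. By von Neumann's minimax theorem, it suffices to find, for each distribution $\mu$ of $v$ on $\mathcal Z$, a point $z$ with $\mathbb E_\mu g(z,t,x,v)\le0$ for all test functions $g$.

Let $z_a$ be the smallest grid value with $\mu(v_a>z_a)\le\beta$. The weights in $\psi_e$ are nonnegative whenever $I_e=1$, so $\mathbb E_\mu\psi_e\le0$.

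Raising coordinate $a$ from a grid value $u$ to $u+1/n$ changes $\mathbb E_\mu w(\cdot,v)$ by $(\beta-\mu(v_a>u))/n$. This is negative for $u<z_a$ and nonnegative otherwise. So $z$ minimizes $\mathbb E_\mu w(\cdot,v)$ over $\mathcal Z$, and $\mathbb E_\mu\varphi_h\le0$.

Finally, the game depends on $x$ and on the past only through finitely many grid points. Fixing one solution for each of their possible values gives measurability. ∎
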